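\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\as}{\alpha^*}
\newcommand{\ts}{^{\top}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{Anytime Compressive Reconstruction without an Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when the SLOPE and GAP iterations of compressive imaging are {\em anytime}, meaning that every step reduces the error, whatever the current estimate. The convergence theorem of Yuan, Jiang, Huang and Wilford assumes thresholds that depend on the unknown $\ell_1$ norm of the signal, and it gives no rate. We remove this assumption. The usual threshold, which keeps $m$ coefficients, is anytime with step size $\xi\in(0,2)$ if and only if the signal is the only $m$-sparse solution and has a dual certificate of squared norm less than $\xi(2-\xi)(m+1)$. The error then contracts geometrically. For Gaussian measurements this yields an explicit phase transition, which is far below that of $\ell_1$ minimization at high compression. A new threshold of the same cost closes the gap. Without tuning, it is anytime up to the Donoho--Tanner transition. With a second explicit setting, it attains the optimal contraction rate, up to a constant, from $O(K\log(eN/K))$ measurements of a $K$-sparse signal of length $N$.
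\end{abstract}

\section{Introduction}
Compressive sensing recovers a signal with $K$ nonzero coefficients out of $N$ from $M\ll N$ linear measurements~\cite{FR}. In imaging, the reconstruction is often interrupted and later resumed, so one wants each iteration to move the estimate closer to the truth. Liao, Li and Carin~\cite{GAP} proved this anytime property for generalized alternating projection (GAP) under sufficient conditions based on a group restricted isometry property (RIP). Yuan, Jiang, Huang and Wilford~\cite{SLOPE} added a step size and overlapping patches, and called the result SLOPE. Their Theorem~1 asserts monotone convergence to the $\ell_1$ minimizer $\as$ under the RIP, provided that every thresholded iterate $\beta_k$ is sparse and satisfies
\begin{equation}\label{eq:oracle}
\|\beta_k\|_1\ge\|\as\|_1 .
\end{equation}
Enforcing \eqref{eq:oracle} requires an oracle for $\|\as\|_1$, and suitable thresholds need not exist. In practice the threshold is the $(m+1)$-th largest magnitude of the iterate. Linear rates for this {\em sorted} threshold were obtained in~\cite{AIT,YJW}. The first paper needs a RIP constant of order $K^{-1/2}$. The hypothesis for GAP in the second forces $M/N>1-1/(2m+4)$, which leaves almost no compression.

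In this paper we replace \eqref{eq:oracle} by conditions on the problem alone. The results have the following features.
\begin{itemize}
\item The condition for the sorted threshold is necessary and sufficient, and it comes with a contraction factor (Theorem~\ref{thm:sorted}). It also covers overlapping patches.
\item A new {\em tail} threshold is anytime, for all large values of its parameter, exactly when $\as$ is both the unique $\ell_1$ minimizer and the unique $m$-sparse solution (Theorem~\ref{thm:tail}). Thus the conclusion of~\cite{SLOPE} holds, with a linear rate, after \eqref{eq:oracle} is deleted.
\item For Gaussian and Hadamard matrices the tail threshold contracts the squared error by $1-\Theta(\xi(2-\xi)M/N)$. No threshold achieves a better order (Theorem~\ref{thm:rate}).
\item The Gaussian phase transitions of both thresholds are determined exactly (Theorem~\ref{thm:phase}).
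\end{itemize}

Section~\ref{sec:form} sets up the model. Section~\ref{sec:algo} describes the thresholds and their convergence, Section~\ref{sec:random} treats random matrices, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Mathematical Formulation}\label{sec:form}
Let $\as\in\mathbb R^N$ have support $S$ of size $K\ge1$, and fix an integer $m$ with $K\le m<N$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $u_T$ for the restriction of $u$ to $T$, and $\one_T$ for the indicator vector of $T$.

\subsection{The Iteration}
Let $y=R\as$, where $R\in\mathbb R^{M\times N}$ has full row rank. For $\xi\in(0,2)$ and thresholds $\lambda_k\ge0$, the iteration analyzed in~\cite{SLOPE,YJW} is
\begin{align}
\beta_{k,i}&=\sgn(\alpha_{k,i})\max\{|\alpha_{k,i}|-\lambda_k,0\},\label{eq:shrink}\\
\alpha_{k+1}&=\beta_k+\xi R\ts(RR\ts)^{-1}(y-R\beta_k).\label{eq:proj}
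\end{align}
GAP is the case $\xi=1$. Put $\omega=\xi(2-\xi)$, and let $P$ be the orthogonal projector onto the row space of $R$. More generally, we allow any update of the form
\begin{equation}\label{eq:B}
\alpha_{k+1}-\as=B(\beta_k-\as),\qquad\|B\|\le1,
\end{equation}
and we set
\[
G=I-B\ts B,\qquad\|u\|_G^2=u\ts Gu,\qquad\cF=\as+\ker G .
\]
Note that $0\preceq G\preceq I$. In each of the following cases, $\cF$ is the set of coefficient vectors consistent with the measurements.
\begin{itemize}
\item For \eqref{eq:proj}, $B=I-\xi P$ and $G=\omega P$.
\item For overlapping patches, let a fixed matrix $\Phi$ map an image to its patch coefficients. If the patch transforms are orthonormal and all pixels are covered equally often, we can scale so that $\Phi\ts\Phi=I$. Given $y=Ax^*$, SLOPE thresholds $\alpha_k=\Phi x_k$ and sets $x_{k+1}=\Phi\ts\beta_k+\xi A\ts(AA\ts)^{-1}(y-A\Phi\ts\beta_k)$. Here $\as=\Phi x^*$, $\|\alpha_k-\as\|=\|x_k-x^*\|$ and $B=\Phi(I-\xi P_A)\Phi\ts$, where $P_A$ projects onto the row space of $A$. Hence $G=I-\Phi\Phi\ts+\omega\Phi P_A\Phi\ts$.
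\item For iterative soft thresholding without the factor $(RR\ts)^{-1}$, $B=I-\xi R\ts R$ with $0<\xi<2/\|R\|^2$.
\end{itemize}
Statements that mention $R$, $P$ or $\omega$ refer to \eqref{eq:proj}. The others hold for every update \eqref{eq:B}.

\subsection{The Anytime Property}
\begin{definition}
A rule $\lambda_k=\Lambda(\alpha_k)$ is {\em anytime} if one iteration strictly decreases $\|\alpha-\as\|$ from every $\alpha\ne\as$. It is {\em linearly anytime} if for every $\alpha_0$ there is $q<1$ such that
\begin{equation}\label{eq:q}
\|\alpha_{k+1}-\as\|\le q\,\|\alpha_k-\as\|\qquad\text{for all }k\ge0 .
\end{equation}
\end{definition}

In place of the RIP we use the uniqueness condition
\begin{equation}\label{eq:U}
\as\text{ is the only $m$-sparse point of }\cF.\tag{U}
\end{equation}
It follows from the assumption $\delta_{m+K}<1$ made in~\cite{SLOPE}, where $\delta_n$ is the RIP constant of order $n$. Given $\alpha_0$, let
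\begin{equation}\label{eq:ell}
\ell=\inf\left\{\frac{\|\beta-\as\|_G^2}{\|\beta-\as\|^2}:\ \beta\ne\as\text{ is $m$-sparse},\ \|\beta\|\le\|\as\|+\|\alpha_0-\as\|\right\}.
\end{equation}
Lemma~\ref{lem:ell} shows that \eqref{eq:U} implies $0<\ell\le1$.

\subsection{Dual Certificates}
A {\em certificate} is a vector $v=Gw$ with $v_S=\sgn(\as_S)$ and $\|v\|_\infty\le1$. One exists exactly when $\as$ minimizes $\|\cdot\|_1$ on $\cF$; this is the standard optimality condition~\cite{Fuchs,FR}. The {\em size} of $v$ is $\|w\|_G$, which depends only on $v$. Let $\nu$ be the least size of a certificate, with $\nu=\infty$ if there is none. For \eqref{eq:proj}, certificates lie in the row space of $R$, and
\begin{equation}\label{eq:nu}
\nu^2=\|v_{\min}\|^2/\omega,
\end{equation}
where $v_{\min}$ is the certificate of least Euclidean norm. This vector is known to govern support stability under noise~\cite{DP}.

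\section{Reconstruction Algorithm}\label{sec:algo}
\subsection{Two Choices of the Threshold}
Let $a_1\ge\dots\ge a_N$ be the magnitudes of the current iterate. The {\em sorted rule} of~\cite{GAP,SLOPE,AIT} is $\lambda=a_{m+1}$. Our {\em tail rule}, with parameter $s>0$, takes the solution $\lambda$ of
\begin{equation}\label{eq:tail}
\sum_{i>m}\min\left\{\frac{a_i^2}{\lambda^2},\frac{a_i}{\lambda}\right\}=s,
\end{equation}
and takes $\lambda=0$ if $a_{m+1}=0$. When $a_{m+1}>0$, the left side decreases continuously and strictly from $\infty$ to $0$, so the solution is unique. Between consecutive magnitudes, \eqref{eq:tail} is a quadratic equation. Both rules therefore cost one sort and $O(N)$ further operations.

\subsection{Convergence with the Sorted Threshold}
\begin{theorem}\label{thm:sorted}
The following are equivalent:
\begin{enumerate}
\item[a)] the sorted rule is anytime;
\item[b)] the sorted rule is linearly anytime;
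\item[c)] \eqref{eq:U} holds and $\nu^2<m+1$.
\end{enumerate}
In this case \eqref{eq:q} holds with
\begin{equation}\label{eq:factor}
q^2=\frac{1-\ell}{1-\ell\theta},\qquad\theta=\frac{\nu^2}{m+1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sorted}. There are two main steps.
\begin{itemize}
\item[1)] The vector removed by shrinkage has squared norm at least $(m+1)\lambda_k^2$. A certificate bounds the violation of \eqref{eq:oracle} by $\nu\|\beta_k-\as\|_G$. When $\nu^2<m+1$, the gains from shrinkage and projection together outweigh this violation.
\item[2)] Conversely, we minimize a linearized Lasso objective over supports of size $m$. The minimizer yields either a small certificate or a point at which the error fails to decrease.
\end{itemize}
\end{IEEEproof}

\begin{corollary}\label{cor:old}
\begin{enumerate}
\item[a)] Assume \eqref{eq:U}. For any thresholds such that all $\beta_k$ are $m$-sparse and satisfy \eqref{eq:oracle}, the bound \eqref{eq:q} holds with $q^2=1-\ell$.
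\item[b)] Suppose $\|u\|_G^2\ge\ell_0\|u\|^2$ for all $(m+K)$-sparse $u$, where $\ell_0>K/(m+1)$. Then the sorted rule satisfies \eqref{eq:q} for every $\alpha_0$, with $q^2=\frac{m+1}{m+1-K}(1-\ell_0)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:sorted}.
\end{IEEEproof}

{\em Remarks:}
\begin{itemize}
\item Part a) recovers Theorem~1 of~\cite{SLOPE} and adds a rate. Its hypothesis can be empty. Suppose $R$ consists of rows of a Hadamard matrix, and use the initialization $\alpha_0=R\ts(RR\ts)^{-1}y=P\as$ of~\cite{SLOPE}. Since $|P_{ij}|\le M/N$, an $m$-sparse $\beta_0$ has $\|\beta_0\|_1\le(mM/N)\|\as\|_1$. The RIP forces $m<M$, so \eqref{eq:oracle} fails for every signal when $M^2\le N$.
\item In part b) one may take $\ell_0=\omega(1-\delta_{m+K})/\|R\|^2$. With this $\ell_0$, Theorem~1 of~\cite{YJW} has the larger factor $(2m+4)(1-\ell_0)$ and requires it to be less than $1$. Since $\ell_0\le\min_jP_{jj}\le M/N$, that result needs $M/N>1-1/(2m+4)$.
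\item Under \eqref{eq:U}, the anytime step sizes are exactly those with $(\xi-1)^2<1-\|v_{\min}\|^2/(m+1)$. This agrees with the experiments in~\cite{SLOPE}, where longer steps called for a larger $m$.
\item Necessity in Theorem~\ref{thm:sorted} refers to arbitrary starting points. For $\xi=1$, the bound $m+1$ cannot be raised even for $\alpha_0=P\as$. To see this, let $N=m+1+K$, and let $v$ have $m+1$ entries equal to $1$ followed by $K$ entries equal to $\epsilon\in(0,1)$. Put $\as=K^{-1}\|v\|^2\one_{\{1,\dots,K\}}$, and let $\as-v$ span $\ker R$. This vector has no zero entry, so \eqref{eq:U} holds. It is orthogonal to $v$, so $v=P\as$ is a certificate and $\nu^2\le m+1+K\epsilon^2$. Yet $\beta_k=0$ and $\alpha_k=v\neq\as$ for all $k$.
\end{itemize}

\subsection{Convergence with the Tail Threshold}
\begin{theorem}\label{thm:tail}
The following are equivalent:
\begin{enumerate}
\item[a)] the tail rule is anytime for some $s$;
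\item[b)] the tail rule is linearly anytime for all sufficiently large $s$;
\item[c)] \eqref{eq:U} holds and $\as$ is the unique minimizer of $\|\cdot\|_1$ on $\cF$.
\end{enumerate}
Moreover, suppose \eqref{eq:U} holds and each vector $\as\pm\one_{\{j\}}$, $j\notin S$, has least $\ell_1$ norm among the vectors with the same image under $R$. Then the rule is linearly anytime for every $s\ge N^2/\omega$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tail}. Equation \eqref{eq:tail} replaces the gain $(m+1)\lambda_k^2$ by a multiple of $s\lambda_k^2$, and $s$ is not limited by the number of measurements.
\end{IEEEproof}

The matrix $R$ has the {\em null space property} (NSP) of order $n$ if $\|u_T\|_1<\|u_{T^c}\|_1$ for all nonzero $u\in\ker R$ and all $|T|\le n$. This holds exactly when $\ell_1$ minimization recovers every $n$-sparse vector~\cite[Thm.~4.5]{FR}. A rule that knows neither the signal nor the matrix needs precisely one more order.

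\begin{corollary}\label{cor:nsp}
If $R$ has the NSP of order $K+1$, then the tail rule with $m=K$ and $s=N^2/\omega$ is linearly anytime for every $\as$ with $K$ nonzero entries. In contrast, let $N\ge4K+3$, and let $\Lambda:\mathbb R^N\to[0,\infty)$ be any function. Then there are an $R$ with the NSP of order $K$ and a $K$-sparse $\as$ for which $\Lambda$ is not anytime.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

\subsection{Relation to Other Algorithms}
Reading a scale from the tail of the iterate is an idea from iteratively reweighted least squares~\cite{DDFG}. K\"ummerle, Mayrink Verdun and St\"oger~\cite{KMS} used it to prove a global linear rate under an NSP with constant below $1/2$. Their method solves a new weighted least squares problem at each step, and its monotone quantity is a smoothed objective. The form of \eqref{eq:tail} is modeled on Huber's scale equation~\cite{Huber}.

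Projected gradient descent has sharp linear rates when $\|\as\|_1$ is supplied~\cite{ORS}. The methods of~\cite{Lorenz,BPMAP} need no such oracle, but they run an inner iteration within each step. Here the steps \eqref{eq:shrink}--\eqref{eq:proj} are unchanged, and the Euclidean error decreases in each iteration.

\section{Results for Random Sensing Matrices}\label{sec:random}
\subsection{Contraction Rate}
\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ with the following property. If $R$ has $\delta_{2m}\le1/2$, then the tail rule with $s=Cm\|R\|^2/\omega$ satisfies \eqref{eq:q}, for every $\alpha_0$ and every $\as$ with $K\le m$, with
\[
q^2=\bigl(1+c\,\omega/\|R\|^2\bigr)^{-1}.
\]
Conversely, for every $R$ there is a $K$-sparse $\as$ such that \eqref{eq:q} with $\alpha_0=0$ forces $q^2\ge1-\omega M/N$, whatever the thresholds.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
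\end{IEEEproof}

{\em Remarks:}
\begin{itemize}
\item After normalization, $\delta_{2m}\le1/2$ and $\|R\|^2=O(N/M)$ hold with high probability for Gaussian matrices with $M\gtrsim m\log(eN/m)$~\cite{FR}, and for $M\gtrsim m\log^4N$ random Hadamard rows~\cite{RV}. For these matrices the two bounds on $1-q^2$ match up to a constant. This optimality concerns the iteration \eqref{eq:proj} with $\xi\in(0,2)$ only.
\item A factor $q$ that is valid from every point, as here or in Corollary~\ref{cor:old}b), gives stability. If $y=R\as+n$, then $\|\alpha_{k+1}-\as\|\le q\|\alpha_k-\as\|+\varepsilon$ with $\varepsilon=\xi\|R\ts(RR\ts)^{-1}n\|$. The error decreases as long as it exceeds $\varepsilon/(1-q)$, and once it is below that level it stays there.
\end{itemize}

\subsection{Phase Transitions}
Let $Z$ be standard normal, and let $\varphi_b(z)=\max\{-1,\min\{1,z/b\}\}$ for $b>0$. For $0<\kappa<\sigma<1$ define
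\begin{gather*}
\mathcal M(b)=(1-\kappa)\E[Z\varphi_b(Z)],\qquad\mathcal N(b)=\kappa+(1-\kappa)\E[\varphi_b(Z)^2],\\
\Psi(\kappa,\sigma)=1-\sup\{\mathcal M(b)^2/\mathcal N(b):\ \mathcal N(b)\le\sigma\}.
\end{gather*}
The Donoho--Tanner curve of $\ell_1$ minimization~\cite{DT,ALMT} is
\[
\psi(\kappa)=\inf_{t\ge0}\bigl\{\kappa(1+t^2)+(1-\kappa)\E(|Z|-t)_+^2\bigr\}.
\]

\begin{theorem}\label{thm:phase}
Fix $\xi\in(0,2)$. Let $R$ have independent standard normal entries, let $\as$ be deterministic, and let $K\le m<M$. Suppose $K/N\to\kappa$ and $M/N\to\chi$ as $N\to\infty$, with $0<\kappa<\chi<1$.
\begin{enumerate}
\item[a)] Suppose $\omega(m+1)/N\to\sigma>\kappa$. The probability that the sorted rule is linearly anytime tends to $1$ if $\chi>\Psi(\kappa,\sigma)$, and to $0$ if $\chi<\Psi(\kappa,\sigma)$.
\item[b)] The probability that the tail rule with $s=N^2/\omega$ is linearly anytime tends to $1$ if $\chi>\psi(\kappa)$, and to $0$ if $\chi<\psi(\kappa)$.
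\end{enumerate}
Furthermore,
\begin{equation}\label{eq:Psi}
0\le\Psi(\kappa,\sigma)-\Bigl[\frac\kappa\sigma+\kappa\Bigl(1-\frac\kappa\sigma\Bigr)\Bigr]\le2e^{-1/(2\sigma)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:phase}.
\end{IEEEproof}

{\em Remarks:}
\begin{itemize}
\item With $m=M-1$, neither rule uses any information about the signal, not even $K$. By \eqref{eq:Psi}, the transition of the sorted rule is then at $\kappa\sim\omega\chi^2$ as $\chi\to0$. This rule thus needs about $\sqrt{KN/\omega}$ measurements, whereas the tail rule needs about $2K\log(N/K)$.
\item The choice $s=N^2/\omega$ is conservative. We do not claim the rate of Theorem~\ref{thm:rate} for it.
\end{itemize}

\section{Conclusion}\label{sec:con}
The anytime property of SLOPE and GAP requires no knowledge of $\|\as\|_1$. Given sparse uniqueness, the norm of one dual certificate decides it for the sorted threshold. The tail threshold extends it to every instance in which $\ell_1$ minimization succeeds. In both cases the error contracts geometrically from the first step. Patch clusters that change between iterations are not covered.

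\appendices
\section{Preliminaries}\label{app:pre}
\begin{definition}
For one iteration from $\alpha$, with threshold $\lambda$ and thresholded vector $\beta$, put
\[
h=\alpha-\as,\quad e=\beta-\as,\quad\zeta=\alpha-\beta,\quad d=\|e\|_G,\quad h_+=Be,\quad\Delta=\|h\|^2-\|h_+\|^2 .
\]
Let $D(u)=\langle\sgn(\as_S),u_S\rangle+\|u_{S^c}\|_1$.
\end{definition}

We have $\|\as+u\|_1\ge\|\as\|_1+D(u)$, with equality for small $u$. Since $h=e+\zeta$ and $\|h_+\|^2=\|e\|^2-d^2$,
\begin{equation}\label{eq:id}
\Delta=\|\zeta\|^2+2\langle\zeta,e\rangle+d^2 .
\end{equation}
This is the three-term decomposition of~\cite{SLOPE}, where each term is required to be nonnegative. Because $\|\zeta\|_\infty\le\lambda$ and $\langle\zeta,\beta\rangle=\lambda\|\beta\|_1$,
\begin{equation}\label{eq:low}
\Delta\ge\|\zeta\|^2+2\lambda(\|\beta\|_1-\|\as\|_1)+d^2 .
\end{equation}
If $\alpha\in\cF$, then $d=\|\zeta\|_G$, and \eqref{eq:id} becomes
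\begin{equation}\label{eq:feas}
\Delta=2\langle\zeta,h\rangle-(\|\zeta\|^2-\|\zeta\|_G^2)\le2\langle\zeta,h\rangle .
\end{equation}
Let $v=Gw$ be a certificate of size $\gamma$ with $\|v_{S^c}\|_\infty\le1-\mu$, where $\mu\ge0$. Then $\|\beta\|_1-\|\as\|_1=\|\beta\|_1-\langle v,\beta\rangle+w\ts Ge$. The Cauchy--Schwarz inequality gives the standard bound
\begin{equation}\label{eq:M}
\|\beta\|_1-\|\as\|_1\ge\mu\|\beta_{S^c}\|_1-\gamma d .
\end{equation}

\begin{lemma}\label{lem:ell}
If the sorted rule or the tail rule is anytime, then \eqref{eq:U} holds. Under \eqref{eq:U}, $\ell>0$, and $G$ is positive definite on the vectors supported in any $T\supseteq S$ with $|T|=m$.
\end{lemma}
\begin{IEEEproof}
At an $m$-sparse point of $\cF$ both rules give $\zeta=0$, so $\Delta=0$. This proves the first claim.

Assume \eqref{eq:U}, and let $|T|=m$. Suppose first that $T\supseteq S$. A nonzero $u\in\ker G$ supported in $T$ would make $\as+u$ a second $m$-sparse point of $\cF$. Hence $G$ is positive definite on these vectors, and the ratio in \eqref{eq:ell} is bounded away from zero for $\supp\beta\subseteq T$. Suppose next that $T\not\supseteq S$. The vectors $\beta$ in \eqref{eq:ell} that are supported in $T$ form a compact set, on which the ratio is continuous and positive. There are finitely many $T$, so $\ell>0$.
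\end{IEEEproof}

We prove \eqref{eq:q} by induction on $k$. We may therefore assume $\|h\|\le\|\alpha_0-\as\|$. Since $\|\beta\|\le\|\alpha\|$, the vector $\beta$ and all its restrictions then satisfy the norm constraint in \eqref{eq:ell}.

\section{Proof of Theorem~\ref{thm:sorted} and Corollary~\ref{cor:old}}\label{app:sorted}
{\em c) implies b).} At least $m+1$ entries of $\zeta$ have magnitude $\lambda$. By \eqref{eq:low}, and by \eqref{eq:M} with $\mu=0$ and $\gamma=\nu$,
\begin{equation}\label{eq:gain}
\Delta\ge(m+1)\lambda^2-2\lambda\nu d+d^2\ge(1-\theta)d^2 .
\end{equation}
Since $\beta$ is $m$-sparse, $\|h_+\|^2=\|e\|^2-d^2\le(1/\ell-1)d^2$. Therefore
\[
\ell(1-\theta)\|h_+\|^2\le(1-\ell)(\|h\|^2-\|h_+\|^2).
\]
This rearranges to \eqref{eq:q} with the factor \eqref{eq:factor}. We have $q<1$ because $\ell>0$ and $\theta<1$.

That b) implies a) is immediate. The last implication uses the following lemma.

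\begin{lemma}\label{lem:cert}
Assume \eqref{eq:U}. The function $F(u)=D(u)+\frac12\|u\|_G^2$ has a minimizer $u$ on the set $\{u:|S\cup\supp u|\le m\}$, and $D(u)=-\|u\|_G^2$. If $\|u\|_G^2<m+1$, then $-Gu$ is a certificate, and so $\nu\le\|u\|_G$.
\end{lemma}
\begin{IEEEproof}
The set is a finite union of subspaces, and $F$ is coercive on each of them by Lemma~\ref{lem:ell}. So a minimizer $u$ exists. Differentiating $F(tu)$ at $t=1$ gives $D(u)=-\|u\|_G^2$.

Put $v=-Gu$ and $T=S\cup\supp u$. Varying one coordinate in $T$ gives $v_i=\sgn(\as_i)$ for $i\in S$ and $v_i=\sgn(u_i)$ for $i\in T\setminus S$. Now let $j\notin T$.
\begin{itemize}
\item[1)] If $|T|<m$, then $u+t\one_{\{j\}}$ is admissible. Hence $|t|-tv_j+\frac12t^2G_{jj}\ge0$ for all $t$, and $|v_j|\le1$.
\item[2)] If $|T|=m$, then $G^2\preceq G$ gives $m+v_j^2\le\|v\|^2\le\|u\|_G^2<m+1$, and $|v_j|<1$.
\end{itemize}
In both cases $v$ is a certificate.
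\end{IEEEproof}

{\em a) implies c).} Lemma~\ref{lem:ell} gives \eqref{eq:U}. Take $u$ from Lemma~\ref{lem:cert}, and let $T=S\cup\supp u$. Choose $T'\supset T$ with $|T'|=m+1$. Let $g$ equal $\sgn(\as)$ on $S$, $\sgn(u)$ on $T\setminus S$, $1$ on $T'\setminus T$, and $0$ elsewhere. For small $t>0$ consider
\[
\alpha=\as+tu+tg .
\]
Its entries have the signs of $g$. Their magnitudes exceed $t$ on $T$, equal $t$ on the nonempty set $T'\setminus T$, and vanish elsewhere. Thus $\alpha\ne\as$, $\lambda=t$, $\zeta=tg$ and $e=tu$. Since $\langle g,u\rangle=D(u)$, identity \eqref{eq:id} gives
\[
\Delta=t^2\bigl(m+1+2D(u)+\|u\|_G^2\bigr)=t^2\bigl(m+1-\|u\|_G^2\bigr).
\]
This is positive by a). Lemma~\ref{lem:cert} now yields $\nu^2\le\|u\|_G^2<m+1$. \hfill$\blacksquare$

{\em Proof of Corollary~\ref{cor:old}.} For a), \eqref{eq:oracle} and \eqref{eq:low} give $\Delta\ge d^2$. The argument after \eqref{eq:gain} then applies with $\theta=0$.

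For b), \eqref{eq:U} holds and $\ell\ge\ell_0$. The vector $u$ of Lemma~\ref{lem:cert} satisfies
\[
\|u\|_G^2=-D(u)\le\sqrt K\|u\|\le\sqrt{K/\ell_0}\,\|u\|_G .
\]
Hence $\|u\|_G^2\le K/\ell_0<m+1$, and the lemma gives $\nu^2\le K/\ell_0$. The factor \eqref{eq:factor} decreases in $\ell$ and increases in $\theta$, which gives the stated bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:tail} and Corollary~\ref{cor:nsp}}\label{app:tail}
Let $J$ index the $N-m$ smallest magnitudes of $\alpha$.

\begin{lemma}\label{lem:tail}
Suppose \eqref{eq:M} holds with $0<\mu\le1/2$, and $\vartheta=\gamma/\sqrt{2\mu s}<1$. Put $p=\sqrt{2\mu s}\,\lambda$. Then the tail rule satisfies
\[
\|\beta_J\|_1\le s\lambda,\qquad\Delta\ge(1-\vartheta)(p^2+d^2).
\]
\end{lemma}
\begin{IEEEproof}
Multiplying \eqref{eq:tail} by $\lambda^2$ gives $s\lambda^2=\|\zeta_J\|^2+\lambda\|\beta_J\|_1$. If $\lambda=0$, then $\alpha_J=0$ and this identity still holds. The first claim follows in both cases. The set $J$ also indexes $N-m$ smallest magnitudes of $\beta$, and $|S^c|\ge N-m$. Hence $\|\beta_{S^c}\|_1\ge\|\beta_J\|_1$. By \eqref{eq:low}, \eqref{eq:M} and $2\mu\le1$,
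\[
\Delta\ge\|\zeta_J\|^2+2\mu\lambda\|\beta_J\|_1-2\lambda\gamma d+d^2\ge p^2-2\vartheta pd+d^2 .
\]
The second claim follows from $2pd\le p^2+d^2$.
\end{IEEEproof}

{\em c) implies b).} Uniqueness of the minimizer gives $D(u)>0$ for all nonzero $u\in\ker G$. By compactness there is $\mu\in(0,1/2]$ such that $D(u)-\mu\|u_{S^c}\|_1\ge0$ on $\ker G$. The left side is the support function of the compact convex set
\[
\{v:\ v_S=\sgn(\as_S),\ \|v_{S^c}\|_\infty\le1-\mu\}.
\]
By the separation theorem, this set meets $(\ker G)^\perp$, which is the range of $G$. So \eqref{eq:M} holds with this $\mu$ and some finite $\gamma$.

Let $s>\gamma^2/(2\mu)$. Applying \eqref{eq:ell} to the $m$-sparse vector $\beta-\beta_J$ gives
\[
\|e\|\le\|\beta_J\|+\ell^{-1/2}(d+\|\beta_J\|)\le\ell^{-1/2}(d+2s\lambda)=\ell^{-1/2}\bigl(d+\sqrt{2s/\mu}\,p\bigr).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:tail},
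\[
\|h_+\|^2\le\|e\|^2\le L\Delta,\qquad L=\frac{1+2s/\mu}{\ell(1-\vartheta)} .
\]
Thus \eqref{eq:q} holds with $q^2=L/(1+L)$. Again b) implies a) immediately.

{\em a) implies c).} Lemma~\ref{lem:ell} gives \eqref{eq:U}. Suppose $\|\as+u\|_1\le\|\as\|_1$ for some nonzero $u\in\ker G$. Then $D(u)\le0$. At $\alpha=\as+tu$ with $t>0$, equation \eqref{eq:tail} gives $s\lambda\le\sum_{i>m}a_i\le t\|u\|_1$. For small $t$ we therefore have $\zeta_S=\lambda\sgn(\as_S)$, and so $\langle\zeta,h\rangle\le t\lambda D(u)\le0$. By \eqref{eq:feas}, $\Delta\le0$, which contradicts a).

{\em The explicit parameter.} Each of the $2(N-K)$ vectors $\as\pm\one_{\{j\}}$ has a certificate, which is also a certificate for $\as$. Let $v$ be the average of these certificates. In coordinate $j\notin S$, two of the terms are $+1$ and $-1$, so $|v_j|\le1-1/N$. The squared size of $v$ is $\|v\|^2/\omega\le N/\omega$. Hence \eqref{eq:M} holds with $\mu=1/N$ and $\gamma^2/(2\mu)\le N^2/(2\omega)<s$. The proof of b) applies. \hfill$\blacksquare$

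{\em Proof of Corollary~\ref{cor:nsp}.} Under the NSP of order $K+1$, every $(K+1)$-sparse vector is the unique $\ell_1$ minimizer for its own measurements. This gives \eqref{eq:U} for $m=K$, and the last part of Theorem~\ref{thm:tail} applies.

For the second claim, take disjoint sets $S,T,U$ of sizes $K$, $K+1$ and $2K+2$, and fix $j\in T$. For $0<\epsilon\le1$ put
\[
\alpha=\one_{S\cup T},\qquad h=\one_T-\frac{K+1-\epsilon}{K}\one_S,\qquad u=\one_U+\one_{\{j\}} .
\]
Let $\ker R$ be spanned by $h$ and $u$, and let $\as=\alpha-h$, which has support $S$. For $z=ah+bu$ and any index set $Q$ with $|Q|\le K$,
\[
\|z_{Q^c}\|_1-\|z_Q\|_1\ge\epsilon|a|+2|b|-|b| .
\]
The first two terms come from the disjointly supported vectors $ah$ and $b\one_U$, and the last comes from $b\one_{\{j\}}$. So $R$ has the NSP of order $K$.

At $\alpha\in\cF$ we have $\zeta=t\alpha$, where $t=\min\{\Lambda(\alpha),1\}$ does not depend on $\epsilon$. Moreover $\langle\alpha,h\rangle=\epsilon$ and
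\[
\|\alpha\|^2-\|\alpha\|_G^2\ge\|(I-P)\alpha\|^2\ge\frac{\langle\alpha,u\rangle^2}{\|u\|^2}=\frac1{2K+3}.
\]
By \eqref{eq:feas}, $\Delta\le2t\epsilon-t^2/(2K+3)$. This is nonpositive for small $\epsilon$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
By~\cite[Thm.~6.13]{FR}, there are absolute constants $\rho\in(0,1)$ and $\tau_0>0$ such that $\delta_{2m}\le1/2$ implies $\|e_T\|\le\rho\|e_{T^c}\|_1/\sqrt m+\tau_0\|Re\|$ for all $e$ and all $|T|\le m$. Put $\tau=\tau_0\|R\|/\sqrt\omega$ and $\gamma=\tau\sqrt m$. Since $\|Re\|\le\|R\|\|Pe\|$, we obtain
\begin{equation}\label{eq:rnsp}
\|e_T\|_1\le\sqrt m\,\|e_T\|\le\rho\|e_{T^c}\|_1+\gamma d\qquad(|T|\le m).
\end{equation}
We have $\|\beta\|_1-\|\as\|_1\ge\|e_{S^c}\|_1-\|e_S\|_1$. Taking $T=S$ therefore proves \eqref{eq:M} with $\mu=(1-\rho)/2$. Choose $s=4\tau^2m/(1-\rho)$, which has the stated form. Lemma~\ref{lem:tail} applies with $\vartheta=1/2$ and $p=2\gamma\lambda$, and $s\lambda=2\gamma p/(1-\rho)$.

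By \eqref{eq:M} and the triangle inequality,
\[
\gamma d\ge\|\as\|_1-\|\beta\|_1\ge\|e_J\|_1-2\|\beta_J\|_1-\|e_{J^c}\|_1 .
\]
With \eqref{eq:rnsp} for $T=J^c$, this gives $(1-\rho)\|e_J\|_1\le2s\lambda+2\gamma d$. A second use of the same inequality gives $\|e\|_1\le C_1\gamma(p+d)$. Here and below the $C_i$ are absolute constants.

Now let $T$ index the $m$ largest magnitudes of $e$. Then $\|e_{T^c}\|\le\|e\|_1/\sqrt m$, and \eqref{eq:rnsp} yields
\[
\|e\|\le2\|e\|_1/\sqrt m+\tau d\le C_2\tau(p+d).
\]
By Lemma~\ref{lem:tail}, $\|h_+\|^2\le\|e\|^2\le4C_2^2\tau^2\Delta$. This is the upper bound, with $c=1/(4C_2^2\tau_0^2)$.

For the converse, average $\|P\as\|^2/\|\as\|^2$ over all vectors with $K$ entries $\pm1$ and the others zero. The mean is $M/N$, so the ratio is at most $M/N$ for one of them. From $\alpha=0$ every threshold gives $\beta=0$. Then $\Delta=\omega\|P\as\|^2\le\omega(M/N)\|h\|^2$. \hfill$\blacksquare$

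\section{Proof of Theorem~\ref{thm:phase}}\label{app:phase}
The statistical dimension of a closed convex cone $\mathcal C\subseteq\mathbb R^N$ is $\operatorname{sd}(\mathcal C)=\E\|\Pi_{\mathcal C}z\|^2$, where $z$ is a standard normal vector and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. The row space $V$ of $R$ is a uniformly random subspace of dimension $M$. Let $\eta\in(0,1)$ and $w_\eta=\sqrt{8N\log(4/\eta)}$. We use two results of~\cite[Thms.~I and II, Prop.~4.5]{ALMT}.
\begin{itemize}
\item[A)] The probability that $V\cap\mathcal C\ne\{0\}$ is at least $1-\eta$ if $M+\operatorname{sd}(\mathcal C)\ge N+w_\eta$. It is at most $\eta$ if $M+\operatorname{sd}(\mathcal C)\le N-w_\eta$.
\item[B)] A fixed vector with $n$ nonzero entries is the unique $\ell_1$ minimizer for its measurements with probability at least $1-\eta$ if $M\ge N\psi(n/N)+w_\eta$. The probability is at most $\eta$ if $M\le N\psi(n/N)-2\sqrt{N/n}-w_\eta$.
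\end{itemize}
We take $\eta=N^{-2}$, so that $w_\eta=o(N)$.

Condition \eqref{eq:U} holds almost surely. Indeed, let $|T|=m<M$. If $T\supseteq S$, the columns of $R$ indexed by $T$ are almost surely independent. Otherwise $y$ has a density conditionally on these columns, so it almost surely lies outside their span.

{\em Part b).} The function $\psi$ is concave, hence continuous on $(0,1)$. Suppose $\chi>\psi(\kappa)$. By B) and a union bound, for large $N$ all the vectors $\as\pm\one_{\{j\}}$, $j\notin S$, are $\ell_1$ minimizers with probability at least $1-2/N$. If instead $\chi<\psi(\kappa)$, the probability that $\as$ is the unique minimizer tends to $0$. Theorem~\ref{thm:tail} gives both conclusions.

{\em Part a).} Note that $\sigma\le\chi<1$. Let $\mathcal C_\sigma$ be the cone generated by
\[
E_\sigma=\{v:\ v_S=\sgn(\as_S),\ \|v\|_\infty\le1,\ \|v\|^2\le\sigma N\}.
\]
For large $N$ the set $E_\sigma$ is nonempty, compact and convex, and it omits $0$. So $\mathcal C_\sigma$ is closed and convex, and $V$ meets $E_\sigma$ exactly when $V\cap\mathcal C_\sigma\ne\{0\}$. Also
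\[
\operatorname{sd}(\mathcal C_\sigma)=N\,\E X_N^2,\qquad X_N=\max_{v\in E_\sigma}\frac{\langle z,v\rangle_+}{\sqrt N\|v\|}.
\]

The function $\mathcal N$ is a continuous decreasing bijection from $(0,\infty)$ onto $(\kappa,1)$, and $0\le\mathcal M(b)\le1/b$. Hence $f(\mathcal N(b))=\mathcal M(b)$ and $f(\kappa)=0$ define a continuous function $f$ on $[\kappa,1)$. Put $W(\sigma)=\max_{\kappa\le t\le\sigma}f(t)/\sqrt t$. Then $W$ is continuous and $\Psi(\kappa,\sigma)=1-W(\sigma)^2$. We show that $X_N\to W(\sigma)$ in probability.
\begin{itemize}
\item[1)] Fix $b$ with $\mathcal N(b)<\sigma$. Take $v_S=\sgn(\as_S)$, and $v_i=\varphi_b(z_i)$ for $i\notin S$. By the law of large numbers, $\|v\|^2/N\to\mathcal N(b)$ and $\langle z,v\rangle/N\to\mathcal M(b)$ in probability. Optimizing over $b$ and using the continuity of $f$ gives the lower bound.
\item[2)] For $|x|\le1$ we have $z_ix-\frac b2x^2\le z_i\varphi_b(z_i)-\frac b2\varphi_b(z_i)^2$. For $v\in E_\sigma$ put $t=\max\{\kappa,\|v\|^2/N\}$. Summing over $i\notin S$ gives, for each fixed $b$,
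\[
\langle z,v\rangle/N\le\mathcal M(b)+\tfrac b2\bigl(t-\mathcal N(b)\bigr)+o(1),
\]
where $o(1)$ tends to $0$ in probability and does not depend on $v$. The infimum over $b$ of the deterministic part is at most $f(t)$: take $\mathcal N(b)=t$, or let $b\to\infty$ if $t=\kappa$. Given $\epsilon>0$, continuity and compactness provide finitely many values of $b$ for which the minimum is below $f(t)+\epsilon$ throughout $[\kappa,\sigma]$. Thus $\langle z,v\rangle/N\le f(t)+\epsilon+o(1)$ uniformly in $v$. Since $\|v\|^2\ge K$, we also have $\|v\|^2/(Nt)\to1$ uniformly. The upper bound follows.
\end{itemize}
As $X_N^2\le\|z\|^2/N$, the sequence $X_N^2$ is uniformly integrable. Hence $\operatorname{sd}(\mathcal C_\sigma)/N\to1-\Psi(\kappa,\sigma)$, and the same holds with any number in $(\kappa,1)$ in place of $\sigma$.

Fix a small $\epsilon>0$, and let $N$ be large. By Theorem~\ref{thm:sorted} and \eqref{eq:nu}, almost surely the sorted rule is linearly anytime if $V$ meets $E_{\sigma-\epsilon}$, and only if $V$ meets $E_{\sigma+\epsilon}$. Statement A) and the continuity of $\Psi$ in $\sigma$ prove a).

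{\em Proof of \eqref{eq:Psi}.} The bracket in \eqref{eq:Psi} equals $1-(1-\kappa)(1-\kappa/\sigma)$. The Cauchy--Schwarz inequality gives $\mathcal M^2\le(1-\kappa)(\mathcal N-\kappa)$, which proves the left inequality. For the right one take $b^2=(1-\kappa)/(\sigma-\kappa)\ge1/\sigma$. Then $\mathcal N(b)\le\kappa+(1-\kappa)/b^2=\sigma$. Gaussian integration by parts gives $\mathcal M(b)=(1-\kappa)\Pr(|Z|<b)/b$. Since $\Pr(|Z|\ge b)\le e^{-b^2/2}$,
\[
\mathcal M(b)^2/\mathcal N(b)\ge(1-\kappa)(1-\kappa/\sigma)-2e^{-1/(2\sigma)} .
\]
This completes the proof. \hfill$\blacksquare$

\end{document}
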